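\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\vars}[1]{\mathrm{vars}(#1)}
\newcommand{\pat}[1]{\mathrm{pat}(#1)}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\enum}{\textsc{wdENUM}}
\newcommand{\cnt}{\textsc{wdCOUNT}}
\newcommand{\clique}{p\text{-}\textsc{CLIQUE}}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\st}{\mathrm{star}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\App}{\mathrm{App}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
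\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Enumeration delay in well-designed SPARQL has no computable\\ tractability frontier, unless FPT $=$ W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of listing and counting the answers to well-designed SPARQL queries built from AND, OPTIONAL and UNION. Romero characterised the classes of such queries for which testing a given answer is tractable, and asked for similar characterisations for enumeration and counting. Our main result is that enumeration is universal already for queries with a single OPTIONAL and no UNION. In particular, every NP search problem is equivalent to polynomial-delay enumeration for a class of such queries. Assuming FPT $\neq$ W[1], we deduce that some class neither has fixed-parameter tractable delay nor is W[1]-hard, and that no computable width measure captures the classes with polynomial or fixed-parameter tractable delay. Counting behaves differently. Under the same assumption, we characterise the recursively enumerable classes for which it is fixed-parameter tractable, with an explicit criterion in the UNION-free case.
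\end{abstract}

\section{Introduction}

SPARQL queries RDF graphs by matching patterns against them. Its most distinctive operator, OPTIONAL, extends a match when the data allow it and keeps the partial match otherwise. P\'erez, Arenas and Gutierrez \cite{PAG09} singled out the \emph{well-designed} queries, in which this operator is used in a disciplined way, and most of the theory of the language has been developed for this fragment \cite{LPPS13,PS14,KPS16,MS17}.

One computational task is well understood for well-designed queries built from AND, OPTIONAL and UNION. Romero \cite{Rom18} proved that, if FPT $\neq$ W[1], then testing whether a given mapping is an answer is tractable for a recursively enumerable class of queries exactly when the class has bounded \emph{domination width}. Every other such class is hard for the complement of W[1]. This extends Grohe's theorem on conjunctive queries \cite{Gro07}. Related classifications are due to Mengel and Skritek \cite{MS17}.

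A query engine, however, is rarely handed a candidate answer. It has to produce the answers, or to count them. Tractable and intractable cases of these tasks are known for particular restrictions \cite{KPS16,PS14b}, and the general question was left open in \cite{Rom18}: \emph{for which classes of well-designed queries can the answers be enumerated, or counted, efficiently?}

Our main contribution is that, for enumeration with polynomial or fixed-parameter tractable (fpt) delay, the question has no answer of the expected kind. The reason is a universality theorem (Theorem~\ref{thm:univ}). Take any search problem whose instances translate in polynomial time into the task of finding a $k$-clique in a graph. \emph{There are two fixed conjunctive patterns $R$ and $S$ such that this problem is equivalent to enumerating the answers to the queries}
\[
(R\AND \text{a star with about $k$ leaves})\ \OPT\ (S\AND \text{a $k$-clique}).
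\]
The equivalence preserves both polynomial time and the parameter. All these classes have the same shape and differ only in a piece of constant size. Yet one of them has polynomial delay if and only if integers can be factored in polynomial time, and another if and only if graph isomorphism is in PTIME.

We draw two conclusions. \emph{Assume FPT $\neq$ W[1]. Then there is a polynomial-time decidable class of queries with one OPTIONAL whose enumeration problem neither has fpt delay nor is W[1]-hard} (Theorem~\ref{thm:ladner}). \emph{Moreover, no computable function on queries is bounded on precisely those decidable classes that have polynomial delay, or on precisely those that have fpt delay} (Theorem~\ref{thm:width}). So both halves of the theorem of \cite{Rom18}, the dichotomy and the width measure, fail for enumeration. They fail inside the same fragment, without projection or filters.

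The proof exploits the freedom of an enumeration algorithm to choose its first answer. If some match of $R$ does not extend to $S$, then it is an answer that is cheap to find, and its many copies along the star buy enough time to compute all other answers. The only difficult inputs are therefore those in which \emph{every} match of $R$ extends to $S$. This is a tuple-generating dependency, and we use it to force the input to encode computations. One obstacle is that dependencies are preserved under direct products, so they cannot force a single computation. We overcome it by letting truth values range over a finite Boolean algebra and gluing together one solution for each atom.

Several ingredients have precedents. Cheap answers pay for expensive ones in \cite{BDGM12,CK21,CS23}, and padded enumeration problems are related to search problems in \cite{CS19}. OPTIONAL was connected with dependencies in \cite{PS14}, in the study of containment. The gluing is the standard one for Boolean-valued structures (see e.g.\ \cite{BS81}). Non-dichotomies in classical complexity for other families of problems appear in \cite{FV98,BG08,CTW08}. Closest to our topic, Bulatov, Dalmau, Grohe and Marx \cite{BDGM12} gave evidence that enumerating homomorphisms, the OPTIONAL-free case, has no characterisation like Grohe's. We do not settle that case. We prove the corresponding impossibility statements once a single OPTIONAL is allowed.

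Finally, we show that counting does have a frontier. Assuming FPT $\neq$ W[1], counting is fixed-parameter tractable for a recursively enumerable class exactly when a computable \emph{counting width} is bounded (Theorem~\ref{thm:count}). This part adapts the method of Chen and Mengel \cite{CM16} (see also \cite{CDM17,DRW19}), which gives a criterion in terms of the surviving terms of an inclusion-exclusion formula. Such criteria are hard to make explicit in general \cite{FGRZ24}. For UNION-free queries we determine the width exactly: it is the maximum of the treewidth of the query and a star size measured along its branches (Proposition~\ref{prop:free}).

\medskip\noindent{\bf Organisation.} Section~\ref{sec:prel} fixes notation. Section~\ref{sec:univ} proves the universality theorem, and Section~\ref{sec:nofrontier} derives its consequences for classifications. Section~\ref{sec:count} deals with counting, and Section~\ref{sec:concl} lists what remains open.

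\section{Preliminaries}\label{sec:prel}

\noindent{\bf RDF graphs and t-graphs.} We follow the terminology of \cite{Rom18}. A \emph{t-graph} is a finite set of triples over IRIs and variables, and an \emph{RDF graph} is a t-graph without variables. A \emph{homomorphism} from a t-graph $S$ to a t-graph $S'$ maps $\vars{S}$ to variables and IRIs so that every triple of $S$ is sent to a triple of $S'$. IRIs are always left fixed. A homomorphism into an RDF graph is also called a \emph{match}. The \emph{Gaifman graph} $\Gamma(S)$ has vertex set $\vars{S}$, and two variables are adjacent if they occur in a common triple.

\medskip\noindent{\bf Well-designed patterns.} We identify a t-graph with the AND of its triples, and write $\sem{P}{G}$ for the set of answers to a pattern $P$ over an RDF graph $G$. For t-graphs $R$ and $S$, the pattern $R\OPT S$ is well-designed. Its answers are the matches of $R\cup S$, together with the matches of $R$ that do not extend to a match of $R\cup S$. Sections~\ref{sec:univ} and~\ref{sec:nofrontier} use only patterns of this form.

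A \emph{pattern tree} $\T$ is a rooted tree whose nodes $n$ are labelled with t-graphs $\pat{n}$. The nodes containing any given variable must form a connected set, and every node other than the root must have a variable that its parent lacks. A \emph{subtree} $\T'$ is a connected set of nodes containing the root. We write $\pat{\T'}$ for the union of its labels and $\vars{\T'}$ for their variables. A \emph{child} of $\T'$ is a node outside $\T'$ whose parent is in $\T'$. A mapping is an answer to $\T$ if it is a match of $\pat{\T'}$, for some subtree $\T'$, and extends to $\pat{n}$ for no child $n$ of $\T'$.

Every well-designed pattern built from AND, OPT and UNION translates in polynomial time into a finite set of pattern trees, whose answer sets have union $\sem{P}{G}$ \cite{LPPS13,PS14}. A UNION-free pattern yields a single tree. We fix such a translation.

\medskip\noindent{\bf Enumeration and counting.} Let $\C$ be a class of well-designed patterns. Given $P\in\C$ and an RDF graph $G$, the problem $\enum(\C)$ is to print every element of $\sem{P}{G}$ exactly once, and $\cnt(\C)$ is to compute $|\sem{P}{G}|$. The parameter is $|P|$. We refer to \cite{FG06} for parameterised complexity. The problem $\clique$, which asks whether a graph has a clique of size $k$ with parameter $k$, is W[1]-complete.

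The \emph{delay} of an enumeration algorithm bounds the time before its first output, between consecutive outputs, and after its last output. It is \emph{polynomial} if it is $(|P|+|G|)^{O(1)}$, and \emph{fpt} if it is $f(|P|)\cdot|G|^{O(1)}$ for a computable $f$.

We call $\enum(\C)$ \emph{W[1]-hard} if $\clique$ can be decided in fpt time by an algorithm with the following oracle. It may open instances $(P,G)$ with $P\in\C$ and $|P|$ bounded by a computable function of $k$, and request their answers one at a time. It must be correct whatever the order in which the answers arrive. A W[1]-hard class does not have fpt delay unless FPT $=$ W[1].

\section{A universality result}\label{sec:univ}

We begin with a small instance of the mechanism.

\begin{example}
Let $Q$ be a t-graph describing a large clique on new variables, and consider
\[
(?x,p,?y)\ \OPT\ \big((?y,p,?w)\AND Q\big).
\]
If some $p$-edge of $G$ ends in a vertex with no outgoing $p$-edge, then this edge is an answer, and we find it without looking at $Q$. Otherwise, every answer either exhibits a match of $Q$ or reveals that there is none.
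\end{example}

We shall replace the condition ``every $p$-edge has a successor'' by one that restricts the search for $Q$ to graphs of our choice.

\begin{definition}[Clique problem]
A \emph{clique problem} $\Pi$ is given by a polynomial-time function that maps each binary string $x$ to an undirected loopless graph $H_x$ and an integer $k_x\geq3$, written in unary. The task is to output a clique of size $k_x$ in $H_x$, or to report that there is none. The parameter is $k_x$.
\end{definition}

Fix IRIs $\hub$ and $e$, and put
\begin{align*}
\mathrm{Star}_\ell&=\{(?h,\hub,?y_i)\mid 1\le i\le \ell\},\\
Q_k&=\{(?z_i,e,?z_j)\mid 1\le i<j\le k\},\\
K_k&=Q_k\cup\{(?h,\hub,?z_i)\mid 1\le i\le k\}.
\end{align*}

\begin{theorem}[Main universality]\label{thm:univ}
For every clique problem $\Pi$ there are t-graphs $R,S$ and a constant $\ell_0$ such that the patterns
\[
P_k=(R\AND \mathrm{Star}_{\ell_0+k})\ \OPT\ (S\AND K_k),\qquad k\ge3,
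\]
have the following properties.
\begin{enumerate}
\item From $x$ one can compute in polynomial time an RDF graph $G_x$ with $\sem{P_{k_x}}{G_x}\neq\emptyset$. From $x$ and any one of these answers, a correct output of $\Pi$ on $x$ can be computed in polynomial time.
\item Given $P_k$, an arbitrary RDF graph $G$ and an oracle for $\Pi$, the set $\sem{P_k}{G}$ can be enumerated with polynomial delay and in polynomial space. The oracle is asked only about strings $x$ with $k_x=k$.
\end{enumerate}
Both sides of the OPT have connected Gaifman graphs, and all predicates are IRIs.
\end{theorem}

The class $\C_\Pi=\{P_k\mid k\ge3\}$ is decidable in polynomial time, and $|P_k|$ is polynomial in $k$. The following is immediate.

\begin{corollary}\label{cor:equiv}
$\enum(\C_\Pi)$ has polynomial delay if and only if $\Pi$ is solvable in polynomial time. It has fpt delay if and only if $\Pi$ is fixed-parameter tractable.
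\end{corollary}

An \emph{NP search problem} is given by a polynomially balanced relation $W$ that is decidable in polynomial time. On input $x$, the task is to find $y$ with $(x,y)\in W$, or to report that there is none.

\begin{corollary}\label{cor:np}
For every NP search problem $W$ there is a polynomial-time decidable class of patterns with one OPT that has polynomial delay if and only if $W$ is solvable in polynomial time. This class always has fpt delay.
\end{corollary}

\begin{proof}
Compose the Cook--Levin reduction with the usual reduction from 3-SAT to the clique problem. Witnesses and cliques can be converted into each other in polynomial time. By repeating clauses we ensure $k_x\ge\max\{|x|,3\}$, so exhaustive search is an fpt algorithm. Now apply Corollary~\ref{cor:equiv}.
\end{proof}

The rest of this section proves Theorem~\ref{thm:univ}. We fix $\Pi$ and translate it first into a sentence, then into identities, and then into dependencies.

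A \emph{$k$-clique} of a binary relation $E$ is a tuple $(a_1,\dots,a_k)$ with $(a_i,a_j)\in E$ for all $i<j$. Repeated entries are allowed. We say that cliques are \emph{$\Pi$-easy} on a class of finite structures if there is an algorithm that, given such a structure and $k\geq 3$, finds a $k$-clique of its edge relation or reports that there is none. The algorithm must run in time polynomial in $k$ and the size of the structure. It may use an oracle for $\Pi$ on strings $x$ with $k_x=k$.

\subsection{From clique problems to identities}

We first make sure that only the clique size $k_x$ matters. Let $H'_x$ have the vertices $(u,i)$ with $u\in V(H_x)$ and $1\le i\le k_x$, where $(u,i)$ and $(v,j)$ are adjacent if $uv$ is an edge of $H_x$ and $i\ne j$. Add a disjoint clique on $k_x-1$ new vertices. Then $H'_x$ has a known clique of size $k_x-1\geq2$ and no clique of size $k_x+1$. Its cliques of size $k_x$ project to cliques of that size in $H_x$, and each of the latter lifts to $H'_x$.

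We use the following theorem of Gr\"adel \cite{Gra92}. Every polynomial-time decidable, isomorphism-closed class of finite structures with a successor relation and constants for the first and last elements is defined, among such structures, by a sentence $\exists\bar Z\,\forall\bar y\,\psi$. Here $\bar Z$ are relation variables and $\psi$ is a conjunction of clauses, each with at most one positive occurrence of a member of $\bar Z$.

\begin{lemma}\label{lem:sentence}
There is a sentence $\forall\bar v\,\theta$, where $\theta$ has no quantifiers and no equality, over a finite vocabulary $\tau$ of relation and function symbols that includes a constant and a binary edge relation $E$, such that:
\begin{enumerate}
\item from $x$ one can compute in polynomial time a model $M_x$ whose edge relation is that of $H'_x$, with additional isolated vertices;
\item cliques are $\Pi$-easy on the finite models of $\forall\bar v\,\theta$.
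\end{enumerate}
\end{lemma}

\begin{proof}
Represent $x$ by a successor structure with $|x|+|V(H'_x)|$ elements. One unary relation marks the first $|x|$ elements, another marks the positions where $x$ has a $1$, and $E$ is the edge relation of $H'_x$ on the remaining elements. The isomorphic copies of these structures form a polynomial-time decidable class. Let $\exists\bar Z\,\forall\bar y\,\psi$ define it. Let $\varphi$ be the conjunction of $\forall\bar y\,\psi$ with a first-order sentence saying that the successor relation and the two constants come from a linear order $<$.

Given $x$, suitable relations $\bar Z$ can be found by solving a propositional Horn formula of polynomial size. So we obtain a model of $\varphi$ in polynomial time. Conversely, from any finite model of $\varphi$ we can read off a string $x$ and identify its edge relation with that of $H'_x$. For $k<k_x$ we then know a $k$-clique, and for $k>k_x$ there is none. For $k=k_x$ we ask the oracle about $x$.

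Now Skolemise $\varphi$. Replace equality by a new binary symbol $\sim$, and add the universal axioms stating that $\sim$ is an equivalence relation compatible with all symbols. This gives $\forall\bar v\,\theta$. As $\varphi$ is fixed, Skolem functions can be tabulated in polynomial time, which proves (1). The quotient of a finite model by $\sim$ satisfies $\varphi$, and the quotient map preserves and reflects $E$. This proves (2).
\end{proof}

Dependencies cannot express that there are only two truth values. We therefore pass to algebras with two sorts, a sort $A$ of elements and a sort $B$ of truth values. The operations are:
\begin{itemize}
\item the function symbols of $\tau$, acting on $A$;
\item the operations $\wedge,\vee,\neg,0,1$ on $B$;
\item an operation $[Z]:A^r\to B$ for each $r$-ary relation symbol $Z$ of $\tau$;
\item an operation $\sel:B\times A\times A\to A$.
\end{itemize}
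Replacing each $Z$ by $[Z]$ turns $\theta$ into a term $[\theta]$ of sort $B$. An algebra is \emph{admissible} if it is finite and satisfies a fixed finite list of identities axiomatising Boolean algebras on $B$, together with
\begin{align}
[\theta](\bar v)&=1,\label{eq:theta}\\
[E]\big(\sel(b,u,u'),\sel(b,v,v')\big)&=\big(b\wedge[E](u,v)\big)\vee\big(\neg b\wedge[E](u',v')\big).\label{eq:sel}
\end{align}
Its \emph{edges} are the pairs $(u,v)$ with $[E](u,v)=1$. Algebras are presented by their operation tables.

Each $M_x$ gives an admissible algebra $\mathbf A_x$ with the same edges. Take $B=\{0,1\}$, let $[Z]$ be the characteristic function of $Z$, and put $\sel(1,u,u')=u$ and $\sel(0,u,u')=u'$.

\begin{lemma}\label{lem:algebra}
Cliques are $\Pi$-easy on admissible algebras.
\end{lemma}

\begin{proof}
The sort $A$ is non-empty because $\tau$ has a constant. If $|B|=1$, every pair is an edge and any tuple is a clique. Otherwise let $a_1,\dots,a_m$ be the atoms of $B$. Let $M_j$ be the $\tau$-structure on $A$ with the given functions, in which $Z(\bar u)$ holds when $a_j\le[Z](\bar u)$. Testing whether $a_j\le b$ is a homomorphism from $B$ to the two-element Boolean algebra. Hence \eqref{eq:theta} shows that $M_j$ satisfies $\forall\bar v\,\theta$.

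Apply Lemma~\ref{lem:sentence}(2) to every $M_j$. Each edge of the algebra is an edge of each $M_j$. So if some $M_j$ has no $k$-clique, neither has the algebra. Otherwise we obtain a $k$-clique $(u^j_1,\dots,u^j_k)$ of $M_j$ for every $j$. Define
\[
w^1_i=u^1_i,\qquad w^j_i=\sel(a_j,u^j_i,w^{j-1}_i)\quad\text{for }j>1.
\]
By \eqref{eq:sel} and induction on $j$, we have $[E](w^j_i,w^j_{i'})\ge a_1\vee\dots\vee a_j$ whenever $i<i'$. The join of all atoms is $1$, so $(w^m_1,\dots,w^m_k)$ is a $k$-clique of the algebra.
\end{proof}

\subsection{From identities to dependencies}

A \emph{rule} is a pair of t-graphs, its \emph{body} and its \emph{head}. An RDF graph \emph{satisfies} the rule if every match of the body extends to a match of the union of body and head. The body may be empty.

For each sort $s\in\{A,B\}$ we use two new predicates, $\mathsf{sort}_s$ and $\approx_s$. The \emph{sort triple} $(?x,\mathsf{sort}_s,?x)$ says that $?x$ has sort $s$. We abbreviate $(?x,\approx_s,?y)$ to $?x\approx\,?y$. For each operation $f$ of arity $r\ge0$ we use new predicates $f_0,\dots,f_r$. Let $\App_f(?x_1,\dots,?x_r;?y)$ consist of the triples
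\[
(?t,f_1,?x_1),\ \dots,\ (?t,f_r,?x_r),\ (?t,f_0,?y)
\]
and the appropriate sort triples for $?x_1,\dots,?x_r,?y$. The variable $?t$ is fresh in every use of this notation.

Let $\Sigma$ be the following finite set of rules.
\begin{enumerate}
\item[(R1)] For each sort $s$, the three rules saying that $\approx_s$ is reflexive, symmetric and transitive on the IRIs of sort $s$.
\item[(R2)] For each $f$, the rule whose body consists of the sort triples for the arguments $\bar x$ and whose head is $\App_f(\bar x;?y)$.
\item[(R3)] For each $f$, the rule whose body consists of $\App_f(\bar x;?y)$, $\App_f(\bar x';?y')$ and all $?x_i\approx\,?x'_i$, and whose head is $?y\approx\,?y'$.
\item[(R4)] For each identity $t=t'$ in the definition of admissibility, a rule with one variable $?y_u$ for every subterm $u$ of $t$ or $t'$. The body contains the sort triples of these variables, and $\App_f(?y_{u_1},\dots,?y_{u_r};?y_u)$ for every subterm $u=f(u_1,\dots,u_r)$. The head is $?y_t\approx\,?y_{t'}$.
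\item[(R5)] The rule with body $\{(?u,e,?v)\}$ and head $\App_{[E]}(?u,?v;?b)\cup\App_1(\,;?b')\cup\{?b\approx\,?b'\}$, and the rule obtained by exchanging this body and head.
\end{enumerate}

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item From $x$ one can compute in polynomial time an RDF graph $D_x$ that satisfies $\Sigma$, in which every body of $\Sigma$ has a match, and whose $e$-triples are the edges of $H'_x$.
\item Cliques of the relation $\{(u,v)\mid(u,e,v)\in G\}$ are $\Pi$-easy on the RDF graphs $G$ that satisfy $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take one IRI for each element of $\mathbf A_x$, with its sort triple, and interpret $\approx_s$ as equality. For each operation $f$ and each tuple $\bar a$ of arguments take a new IRI $t$, with the triples $(t,f_i,a_i)$ and $(t,f_0,f(\bar a))$. Add $(u,e,v)$ for every edge. Then $\App_f(\bar a;b)$ has a match exactly when $f(\bar a)=b$, so all rules hold. The bodies in (R1)--(R4) have matches because both sorts are non-empty and the operations are total. Those in (R5) have matches because $H'_x$ has an edge.

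(2) By (R1), we can form the quotient of the IRIs of sort $s$ by $\approx_s$. We treat the two quotients as disjoint sets. Define $f$ on the classes of $\bar a$ to be the class of any $b$ such that $\App_f(\bar a;b)$ has a match. Such a $b$ exists by (R2), and its class depends only on the classes of $\bar a$ by (R3). This gives a finite algebra, computable in polynomial time.

To check an identity, choose representatives for the values of its variables. Evaluate the subterms from the inside out using (R2). The result is a match of the body of the corresponding rule (R4), so the two sides have the same value. Thus the algebra is admissible.

By the first rule in (R5), if $(u,e,v)\in G$ then $u,v$ have sort $A$ and their classes form an edge. The converse follows from (R2) and the second rule in (R5). So $k$-cliques in $G$ project to $k$-cliques in the algebra, and any representatives of a $k$-clique in the algebra form one in $G$. Apply Lemma~\ref{lem:algebra}.
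\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

Rename variables so that different rules share none, and none uses $?h$, $?y_i$ or $?z_i$. Let $R_0$ be the union of the bodies and $S_0$ the union of the heads. Put $\ell_0=|\vars{R_0\cup S_0}|$ and
\[
R=R_0\cup\{(?h,\hub,?x)\mid ?x\in\vars{R_0}\},\qquad
S=S_0\cup\{(?h,\hub,?x)\mid ?x\in\vars{S_0}\}.
\]
This defines $P_k$. The last sentence of the theorem is clear.

Let $P^0_k=R_0\OPT(S_0\AND Q_k)$. This pattern has $\ell=\ell_0+k$ variables. For an RDF graph $G$ and an IRI $c$, let $N_c=\{a\mid(c,\hub,a)\in G\}$, and let $G_c$ consist of the triples of $G$ with subject and object in $N_c$. In $P_k^0$ all subjects and objects are variables and all predicates are IRIs. Consequently:
\begin{itemize}
\item[$(*)$] The answers to $P_k$ over $G$ with $?h\mapsto c$ are exactly the combinations of $?h\mapsto c$, an answer to $P^0_k$ over $G_c$, and an arbitrary assignment of $?y_1,\dots,?y_\ell$ into $N_c$.
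\end{itemize}

\medskip\noindent{\bf The reduction.} Let $G_x$ be $D_x$ together with the triples $(c,\hub,a)$, where $c$ is a new IRI and $a$ ranges over all subjects and objects of $D_x$. By Lemma~\ref{lem:rules}(1), $R_0$ has a match in $D_x$, and every such match extends to $S_0$. So $P_{k_x}$ has an answer over $G_x$. The variables of $Q_{k_x}$ do not occur in $R_0\cup S_0$. Hence, if $H'_x$ has a clique of size $k_x$, every answer binds $?z_1,\dots,?z_{k_x}$ to such a clique. Otherwise no answer binds these variables. This proves item (1).

\medskip\noindent{\bf Finding one answer.} Let $G$ be arbitrary. We treat the subjects $c$ of its $\hub$-triples one after another. For a given $c$, we first find one answer to $P^0_k$ over $G_c$, or determine that there is none. Since $R_0$ and $S_0$ are fixed, we can list their matches in polynomial time. There are three cases.
\begin{enumerate}
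\item If $R_0$ has no match, there is no answer, and we move to the next $c$.
\item If some match of $R_0$ does not extend to $S_0$, then it is an answer.
\item Otherwise, fix a match $\alpha$ of $R_0$ and an extension $\beta$ of it to $R_0\cup S_0$. We claim that $G_c$ satisfies $\Sigma$. Indeed, a match of one body can be completed to a match of $R_0$ by using $\alpha$ on the other bodies, and this match extends to all heads. So Lemma~\ref{lem:rules}(2) applies. If it returns a match $\gamma$ of $Q_k$, then $\beta\cup\gamma$ is an answer. If $Q_k$ has no match, then $\alpha$ is an answer.
\end{enumerate}

\medskip\noindent{\bf Finding the other answers.} Let $d=|N_c|$. Exhaustive search lists all answers to $P^0_k$ over $G_c$ without repetition: for each match of $R_0$, try all assignments of the remaining variables. It uses polynomial space and at most $d^\ell p$ steps in total, where $p$ is polynomial in $|P_k|+|G|$.

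By $(*)$, each answer to $P^0_k$ yields $d^\ell$ answers to $P_k$, and these are easy to print. We start by printing those that come from the answer found above. After each output we run the exhaustive search for $p$ further steps. The search skips that first answer, and pauses whenever it finds another one. By the time the current batch of $d^\ell$ outputs is finished, the search has either found a new answer or terminated. In the former case we print the batch of the new answer and resume the search in the same way. In the latter case we move to the next $c$.

Every answer is printed once. Only polynomially many steps and oracle calls separate consecutive outputs, and only two answers to $P^0_k$ have to be stored besides the first. This proves item (2). \qed

\section{No frontier for enumeration}\label{sec:nofrontier}

We apply Theorem~\ref{thm:univ} to restrictions of the clique problem. Let $L\subseteq\mathbb N^2$ be a set such that $(n,k)\in L$ can be decided in time polynomial in $n+k$. Define a clique problem $\Pi_L$ as follows. If $x$ encodes an $n$-vertex graph $H$ and an integer $k$ with $3\le k\le n$, then $k_x=k$. In this case $H_x=H$ if $(n,k)\in L$, and $H_x$ has no edges otherwise. All other strings are mapped to an edgeless graph and $k_x=3$.

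Let $\Delta_L$ be the problem of deciding whether $H_x$ has a clique of size $k_x$. The problem $\Pi_L$ reduces to $\Delta_L$ by deleting edges one at a time as long as a clique survives. This changes neither $n$ nor $k$.

\subsection{Failure of the dichotomy}

\begin{theorem}[No dichotomy]\label{thm:ladner}
Assume FPT $\neq$ W[1]. There is a polynomial-time decidable class $\C$ of patterns of the form $R\OPT S$ such that $\enum(\C)$ does not have fpt delay and is not W[1]-hard.
\end{theorem}

\begin{proof}
We construct $L$ so that $\Delta_L$ is not in FPT and $\clique$ has no fpt Turing reduction to $\Delta_L$. Then $\C=\C_{\Pi_L}$ is as required. It does not have fpt delay by Corollary~\ref{cor:equiv}. It is not W[1]-hard because, by Theorem~\ref{thm:univ}(2), its enumeration oracle can be simulated with an oracle for $\Delta_L$.

The construction is a delayed diagonalisation in the style of Ladner \cite{Lad75} and of Downey and Fellows \cite{DF93}. Effectively list all \emph{candidates} $i=0,1,\dots$. Each consists of a machine $M_i$, a partial computable function $f_i$, an integer $c_i$, and one of two types.
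\begin{itemize}
\item A candidate of type I asserts that $M_i$ decides $\Delta_L$ in time $f_i(k)\,n^{c_i}$.
\item A candidate of type II asserts that $M_i$, with oracle $\Delta_L$, decides $\clique$ in time $f_i(k)\,n^{c_i}$, asking only queries with parameter at most $f_i(k)$.
\end{itemize}
A background process dovetails over all candidates and all instances. It computes $f_i(k)$, runs $M_i$ within the asserted bounds, and checks the outcome by exhaustive search. If the assertion fails on that instance, it declares $i$ \emph{refuted}.

Candidate $i$ \emph{controls} the pair $(n,k)$ if $i\le n$, the computations of $f_i(0),\dots,f_i(k)$ all halt within $n$ steps, and $i$ is not refuted in the first $n$ steps of the process. Put $(n,k)$ into $L$ if some candidate controls it and the least such candidate has type I. This test takes time polynomial in $n+k$. The process uses the test whenever it needs a value of $L$. This self-reference is justified by the recursion theorem, since the test always halts.

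It suffices to show that every candidate with total $f_i$ is refuted. Suppose not, and let $i$ be the least exception. Each $j<i$ is either refuted at some point, or has a partial $f_j$ and so controls only boundedly many values of $k$. Hence there are a constant $k_0$ and a computable function $t$ such that $i$ is the least candidate controlling $(n,k)$ whenever $k>k_0$ and $n\ge t(k)$. Call these instances \emph{large}. All other instances, of $\clique$ or of $\Delta_L$, can be solved in fpt time by exhaustive search.

Since $i$ is never refuted and $f_i$ is total, its assertion is true. If it has type I, then $\Delta_L$ is in FPT and agrees with $\clique$ on large instances. If it has type II, then all large instances of $\Delta_L$ are negative, so $\Delta_L$ is in FPT, and $M_i$ reduces $\clique$ to it. In both cases $\clique$ is in FPT, a contradiction.
\end{proof}

\subsection{Failure of width measures}

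Intermediate classes do not by themselves exclude a width measure that describes the tractable ones. The next theorem does, for computable measures. Its first part needs no assumption.

\begin{theorem}[No computable width]\label{thm:width}
For every computable function $w$ from patterns of the form $R\OPT S$ to $\mathbb N$, there is a decidable class $\C$ of such patterns for which one of the following holds:
\begin{enumerate}
\item $w$ is bounded on $\C$ and $\enum(\C)$ is W[1]-hard;
\item $w$ is unbounded on $\C$ and $\enum(\C)$ has polynomial delay.
\end{enumerate}
Hence, if FPT $\ne$ W[1], boundedness of $w$ characterises neither polynomial delay nor fpt delay.
\end{theorem}

\begin{proof}
Let $\phi_0,\phi_1,\dots$ be the partial computable functions, and write $\langle i,j\rangle=2^{i+2}(2j+1)$. Let $U$ contain $\langle i,j\rangle$ if $\phi_i$ halts on $\langle i,0\rangle,\dots,\langle i,j\rangle$ and
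\[
\phi_i(\langle i,j\rangle)\le\phi_i(\langle i,j'\rangle)\quad\text{for some }j'<j.
\]
The set $U$ is recursively enumerable. Let $L$ contain $(n,k)$ if $k$ appears within $n$ steps of a fixed enumeration of $U$. Let $P_3,P_4,\dots$ be the patterns that Theorem~\ref{thm:univ} provides for $\Pi_L$. They do not depend on $w$.

Consider $\C_J=\{P_k\mid k\in J\}$ for a decidable set $J$ of integers $k\geq3$. If $J\cap U=\emptyset$, then every oracle call in Theorem~\ref{thm:univ}(2) concerns an edgeless graph, so $\C_J$ has polynomial delay.

If $J\cap U$ is infinite, then $\C_J$ is W[1]-hard. Indeed, given $(H,k)$, search for $k'\in J\cap U$ with $k'\ge k$. Add $k'-k$ vertices adjacent to all other vertices and to each other. Then add isolated vertices until the number $n$ of vertices satisfies $n\geq k'$ and $(n,k')\in L$. Both $k'$ and the number of added vertices are bounded by a computable function of $k$. By Theorem~\ref{thm:univ}(1), one answer to $P_{k'}$ tells us whether $H$ has a clique of size $k$.

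Now choose $i$ with $\phi_i(k)=w(P_k)$ for all $k\geq3$, and consider the sequence $w(P_{\langle i,j\rangle})$ for $j=0,1,\dots$. Call $j$ a \emph{record} if its value exceeds all earlier ones. Then $\langle i,j\rangle\in U$ exactly when $j$ is not a record. If the sequence is bounded, there are finitely many records, and $J=\{\langle i,j\rangle\mid j\ge0\}$ gives alternative (1). If it is unbounded, then $J=\{\langle i,j\rangle\mid j\text{ is a record}\}$ gives alternative (2).
\end{proof}

\section{A frontier for counting}\label{sec:count}

A counting algorithm cannot choose a convenient answer, so the mechanism of Section~\ref{sec:univ} does not apply to it. We now return to arbitrary well-designed patterns.

A \emph{generalised t-graph} is a pair $q=(S,X)$ with $X\subseteq\vars{S}$. We write $(S,X)\to(S',X)$ if some homomorphism from $S$ to $S'$ fixes $X$ pointwise. Let $\ans(q,G)$ be the number of mappings with domain $X$ that extend to a match of $S$ in $G$. We call these mappings the answers to $q$.

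The \emph{core} of $(S,X)$ is a smallest $(C,X)$ with $C\subseteq S$ and $(S,X)\to(C,X)$. We use the standard facts that it is unique up to isomorphism, that $S$ retracts onto it, and that its endomorphisms fixing $X$ are automorphisms. An endomorphism of $C$ that merely permutes $X$ is also an automorphism, since some power of it fixes $X$.

Write $(S,X)\preceq(S',X')$ if some homomorphism from $S$ to $S'$ maps $X$ bijectively onto $X'$. Two generalised t-graphs are \emph{equivalent} if $\preceq$ holds in both directions. By the previous paragraph, they then have isomorphic cores, and so the same number of answers over every graph.

\subsection{Counting width}

A \emph{block} of $(S,X)$ is the vertex set of a connected component of $\Gamma(S)-X$. Its \emph{boundary} is its set of neighbours in $X$. If $q$ has core $(C,X)$, let $\tw(q)$ be the treewidth of $\Gamma(C)$, with the variables of $X$ included. Let $\st(q)$ be the largest size of the boundary of a block of $(C,X)$, or $0$ if there is no block. This is a form of the star size of \cite{DM15,CM15}.

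Fix a well-designed pattern $P$, a set $X$ of variables and a mapping $\mu$ with domain $X$. Let $[S]$ be $1$ if $\mu$ extends to a match of $S$ in $G$, and $0$ otherwise. The indicator of $\mu\in\sem{P}{G}$ is
\[
1-\prod_{\T'}\Big(1-[\pat{\T'}]\prod_{n\text{ child of }\T'}\big(1-[\pat{\T'}\cup\pat{n}]\big)\Big),
\]
where $\T'$ ranges over the subtrees of the trees of $P$ with $\vars{\T'}=X$. After renaming apart the variables outside $X$, we have $[S][S']=[S\cup S']$. Multiply out, sum over $\mu$ and $X$, merge equivalent terms and delete those with coefficient zero. We obtain
\begin{equation}\label{eq:exp}
|\sem{P}{G}|=\sum_{i=1}^m c_i\,\ans(q_i,G)\qquad\text{for all }G,
\end{equation}
with non-zero integers $c_i$ and pairwise inequivalent \emph{terms} $q_i$. This expansion is computable from $P$.

\begin{definition}[Counting width]
The \emph{counting width} $\cw(P)$ is the maximum of $\tw(q_i)$ and $\st(q_i)$ over the terms of \eqref{eq:exp}.
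\end{definition}

\begin{theorem}[Counting]\label{thm:count}
Let $\C$ be a recursively enumerable class of well-designed patterns. If $\C$ has bounded counting width, then $\cnt(\C)$ is fixed-parameter tractable. Otherwise it is W[1]-hard under fpt Turing reductions.
\end{theorem}

The proof follows \cite{CM15,CM16}. We give it in full because our patterns contain IRIs. Let $I_0$ be the set of IRIs in $P$.

\medskip\noindent{\bf Cloning.} Let $V_1,\dots,V_r$ be disjoint sets of IRIs outside $I_0$. Replace every IRI of $V_j$ in $G$ by $t_j\geq1$ copies, and every triple by all its copies. For $q=(S,X)$ with IRIs in $I_0$, the answers over the new graph are exactly the lifts of the answers over $G$. Their number is
\begin{equation}\label{eq:clone}
\sum_{\mu\text{ answer over }G}\ \prod_j t_j^{|\mu^{-1}(V_j)|}.
\end{equation}
The coefficient of $t_1\cdots t_r$ in this polynomial counts the answers that send exactly one variable into each $V_j$.

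\begin{lemma}\label{lem:extract}
Pairwise inequivalent generalised t-graphs $q_1,\dots,q_m$ define linearly independent functions $\ans(q_i,\cdot)$. Each value $\ans(q_i,G)$ in \eqref{eq:exp} can be computed in fpt time from an oracle for $|\sem{P}{\cdot}|$.
\end{lemma}

\begin{proof}
Here $I_0$ may be any finite set containing the IRIs of all the $q_i$. Suppose $q=(S,X)$ and $q'=(S',X')$ define the same function. Let $G$ be $S$ with its variables turned into new IRIs, and let the $V_j$ be the singletons of the elements of $X$. The identity contributes to the coefficient of $t_1\cdots t_r$ in \eqref{eq:clone} for $q$. So some answer to $q'$ takes each value in $X$ exactly once, and $|X'|\ge|X|$. By symmetry $|X'|=|X|$. That answer is therefore a bijection, and $q'\preceq q$. By symmetry again, $q$ and $q'$ are equivalent. So the functions $\ans(q_i,\cdot)$ are distinct. None of them is identically zero.

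Let $G\otimes H$ be the direct product of two RDF graphs, where the pair $(a,a)$ is identified with $a$ for $a\in I_0$, and all other pairs are new IRIs. Then $\ans(q_i,G\otimes H)=\ans(q_i,G)\,\ans(q_i,H)$. Distinct non-zero multiplicative functions are linearly independent, by Dedekind's argument for characters.

Hence there are $H_1,\dots,H_m$ such that the matrix $(\ans(q_i,H_j))_{i,j}$ is invertible. They can be found by a search depending only on $P$. The $m$ oracle values
\[
|\sem{P}{G\otimes H_j}|=\sum_i c_i\,\ans(q_i,H_j)\,\ans(q_i,G)
\]
now determine all the numbers $\ans(q_i,G)$.
\end{proof}

A \emph{constraint system} on a core $(C,X)$ consists of a finite set $D$ and, for each $t\in C$ with variables, a set of allowed assignments $\vars{t}\to D$. A \emph{solution} is a mapping $\vars{C}\to D$ that is allowed on every triple.

\begin{lemma}\label{lem:colour}
Let $q=(C,X)$ be a core. The number of restrictions to $X$ of the solutions of a constraint system on $q$ can be computed in fpt time from an oracle for $\ans(q,\cdot)$.
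\end{lemma}

\begin{proof}
Let $G$ contain the triples of $C$ without variables. For every other $t\in C$ and each allowed $\alpha$, add the triple obtained from $t$ by replacing each variable $v$ with a new IRI $(v,\alpha(v))$. Let $\pi$ send $(v,a)$ to $v$. Solutions correspond to the matches $h$ of $C$ in $G$ for which $\pi\circ h$ is the identity.

Clone the sets $\{x\}\times D$ for $x\in X$. By interpolation in \eqref{eq:clone}, we obtain the number of answers $\mu$ for which $\pi\circ\mu$ is a permutation of $X$. If a match $h$ extends such a $\mu$, then $\pi\circ h$ is an automorphism of $C$, and $h\circ(\pi\circ h)^{-1}$ is a solution. Conversely, a solution composed with an automorphism that permutes $X$ gives such an answer. The number obtained is thus the desired one, multiplied by the number of permutations of $X$ induced by automorphisms of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
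Suppose that $\cw(P)\le b$ on $\C$, where $b\geq1$. Compute \eqref{eq:exp} and the core $(C,X)$ of each term. For each block, tabulate the assignments of its boundary that extend to the block. This takes $|G|^{O(b)}$ homomorphism tests of treewidth at most $b$. It remains to count the assignments of $X$ that satisfy these tables and the triples over $X$. Take a tree decomposition of $\Gamma(C)$ of width at most $b$, and replace each variable of a block by the boundary of that block. Since blocks are connected, this is a tree decomposition of the remaining problem, with bags of size at most $b(b+1)$. Dynamic programming completes the count.

Suppose now that the counting width is unbounded. By Lemmas~\ref{lem:extract} and~\ref{lem:colour}, we can count restrictions of solutions for any constraint system on the core of any term. Suitable patterns and terms are found by enumerating $\C$.

Assume first that $\tw$ is unbounded on the terms. For every recursively enumerable class of graphs of unbounded treewidth, it is W[1]-hard to decide whether a system of binary constraints on the edges of a graph in the class has a solution, with the graph as parameter \cite{GSS01,Gro07}. Such a system on $\Gamma(C)$ is a constraint system on $(C,X)$, so we are done.

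Otherwise $\st$ is unbounded. Given a graph $H$ and $k\ge2$, find a core with a block $Z$ whose boundary contains distinct variables $x_1,\dots,x_k$. Let these variables range over $V(H)$. Let the variables of $Z$ range over the tuples $(i,j,u,v)$ such that $1\le i<j\le k$ and $u,v$ are equal or non-adjacent vertices. Give all other variables one fixed value.

Require any two variables of $Z$ in a common triple to have the same value. In a triple where a variable of $Z$ has value $(i,j,u,v)$, require $x_i=u$ if $x_i$ occurs there, and $x_j=v$ if $x_j$ occurs there. Since $Z$ is connected and adjacent to every $x_i$, a tuple of values for $x_1,\dots,x_k$ extends to a solution exactly when it is not a clique. So $H$ has a clique of size $k$ if and only if the count is less than $|V(H)|^k$.
\end{proof}

\subsection{The case of UNION-free patterns}

Counting width depends on which terms cancel in \eqref{eq:exp}. For a single pattern tree $\T$ we can eliminate this dependence. For a node $n$ other than the root, let $B_n$ be the union of the labels of its proper ancestors. The \emph{branch star size} of $\T$ is
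\[
\bs(\T)=\max_n\ \st\big(B_n\cup\pat{n},\vars{B_n}\big),
\]
or $0$ if $\T$ has only one node. It is the analogue for counting of the branch treewidth of \cite{Rom18}.

\begin{proposition}\label{prop:free}
If $P$ is UNION-free with pattern tree $\T$, then $\cw(P)$ is the maximum of $\bs(\T)$ and the treewidth of $\Gamma(\pat{\T})$.
\end{proposition}

\begin{proof}
For a subtree $\T'$ with $X=\vars{\T'}$ and a set $J$ of its children, put
\[
q_J=\Big(\pat{\T'}\cup\bigcup_{n\in J}\pat{n},\ X\Big),
\]
and write $q_n$ for $q_{\{n\}}$. Different children share no variables outside $X$. Preorder the children by $q_m\to q_n$, and let $M(\T')$ contain one representative of each minimal class. If a mapping extends to some child, then it extends to a member of $M(\T')$. So
\begin{equation}\label{eq:tree}
|\sem{P}{G}|=\sum_{\T'}\ \sum_{J\subseteq M(\T')}(-1)^{|J|}\ans(q_J,G).
\end{equation}
By linear independence, merging equivalent terms in \eqref{eq:tree} gives \eqref{eq:exp}.

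The core of every $q_J$ is a subset of $\pat{\T}$, which bounds its treewidth. The term $(\pat{\T},\vars{\T})$ is its own core. It does not cancel, because every other term has fewer distinguished variables. So the maximum of $\tw$ over the surviving terms is the treewidth of $\Gamma(\pat{\T})$.

Let $s=\bs(\T)$. The retraction of $(B_n\cup\pat{n},\vars{B_n})$ onto its core extends by the identity to $q_n$. Likewise, the retractions of the $q_n$ with $n\in J$ combine into a retraction of $q_J$. Passing to a subset of triples can only shrink blocks and boundaries. Hence
\begin{equation}\label{eq:star}
\st(q_J)\le\max_{n\in J}\st(q_n)\le s,
\end{equation}
where the maximum over the empty set is $0$. It remains to show that, if $s>0$, some surviving term has star size $s$.

\medskip\noindent{\bf Some term of \eqref{eq:tree} has star size $s$.} By the definition of $s$, some subtree has a child $n$ with $\st(q_n)=s$. Choose such a subtree $\T'$ with as many nodes as possible. Choose $m\in M(\T')$ with $q_m\to q_n$. We show that $\st(q_m)=s$, and may assume $m\ne n$.

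Let $(C,X)$ and $(C_m,X)$ be the cores of $q_n$ and $q_m$. Both contain $\pat{\T'}$. Let $Z$ be a block of $(C,X)$ whose boundary has size $s$, and put $S=C\cup\pat{m}$. Since $q_m\to q_n$, there is a retraction $g$ of $S$ onto $C$. If $r$ is any endomorphism of $S$ fixing $X$, then $g\circ r$ restricts to an automorphism of $C$. Therefore $r(Z)$ is a set of variables outside $X$ that is connected in $\Gamma(r(S))$ and has at least $s$ neighbours in $X$. No triple of $S$ meets both $\vars{C}\setminus X$ and $\vars{\pat{m}}\setminus X$. So $r(Z)$ lies in one of these two sets.

Let $r_1$ retract $(S,X\cup\vars{\pat{m}})$ onto its core. This is also the core of the generalised t-graph $q_n$ defined for the larger subtree $\T'\cup\{m\}$. Its star size is less than $s$, by \eqref{eq:star} and the choice of $\T'$. So $r_1(Z)$ cannot lie in $\vars{C}\setminus X$, and it lies in $\vars{\pat{m}}\setminus X$.

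Let $r_2$ retract $q_m$ onto $C_m$, and extend it by the identity on $C$. Apply the observation above to $r=r_2\circ r_1$. The set $r(Z)$ lies in $\vars{C_m}\setminus X$, and the triples of $r(S)$ that meet it belong to $C_m$. So it is contained in a block of $(C_m,X)$ with a boundary of size at least $s$. Thus $\st(q_m)=s$.

\medskip\noindent{\bf Some such term survives.} Consider all terms $q_m$ of star size $s$, over all subtrees $\T'$ and all $m\in M(\T')$. Let $q$ be minimal among them with respect to $\preceq$. Suppose that a term $q_J$ of \eqref{eq:tree}, belonging to any subtree, is equivalent to $q$. By \eqref{eq:star}, some $m\in J$ has $\st(q_m)=s$. We have $q_m\preceq q_J\preceq q$, so minimality gives $q_J\preceq q_m$.

A witnessing homomorphism is an endomorphism of $q_J$ that permutes the distinguished variables and has its image in $q_m$. A suitable power of it shows that $q_J\to q_m$. Then $q_{m'}\to q_m$ for every $m'\in J$, which forces $J=\{m\}$. All terms equivalent to $q$ therefore have sign $-1$, and they do not cancel.
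\end{proof}

\begin{corollary}
Assume FPT $\neq$ W[1], and let $\C$ be a recursively enumerable class of UNION-free well-designed patterns. Then $\cnt(\C)$ is fixed-parameter tractable if and only if the pattern trees $\T$ of $\C$ have bounded branch star size and the graphs $\Gamma(\pat{\T})$ have bounded treewidth.
\end{corollary}

\begin{example}
Consider $\{(?x_i,p,?x_i)\mid i\le k\}\OPT\{(?z,r,?x_i)\mid i\le k\}$. The Gaifman graph is a star, so its treewidth is $1$. The branch star size is $k$. Counting is thus W[1]-hard for this family, although a given answer can be tested in polynomial time.
\end{example}

\section{Conclusions}\label{sec:concl}

Under the assumption FPT $\neq$ W[1], three basic tasks for well-designed patterns can now be compared. Testing an answer is governed by domination width \cite{Rom18}, and fixed-parameter tractable counting by counting width (Theorem~\ref{thm:count}). Enumeration with polynomial or fpt delay is governed by no computable width, and it admits no fpt versus W[1]-hard dichotomy (Theorems~\ref{thm:ladner} and~\ref{thm:width}). This holds even for a single OPTIONAL between two connected conjunctive patterns.

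Our results on enumeration concern delay. Every class $\C_\Pi$ can be evaluated in time polynomial in the combined size of input and output, because the star makes the output large whenever exhaustive search is needed. Which classes have this weaker property remains open.

The proof also needs the OPTIONAL. Without it, an algorithm cannot obtain a cheap answer from the \emph{absence} of a match, so the question of \cite{BDGM12} about enumerating homomorphisms calls for a different idea. Finally, Theorem~\ref{thm:count} describes fixed-parameter tractable counting. We have not characterised the classes for which counting takes polynomial time.

\end{document}
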